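# A characterization of quantum improvements for reinforcement learning in deterministic simulators with finite model classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum agents learn exponentially faster than classical agents in environments built around Simon's problem. It has been unclear which other environments allow this, and whether algebraic structure is needed. We consider a deterministic simulator whose rules belong to a known class of $m$ models and whose states carry arbitrary unknown labels. The payoff may depend on the rules in any way, but not on the labels. For every such task we determine the quantum query complexity, up to a square, logarithmic factors and an arbitrarily small loss in payoff. Within these tolerances, a quantum agent is equivalent to a classical agent that can sample *transpositions*, that is, other move sequences leading to the same state.

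We also characterize ordinary classical agents. When $\log m$ is polynomial, the two results give a criterion for super-polynomial speed-ups. Exponential speed-ups occur for almost every suitably sized class of random mazes. They also occur for reversible puzzles with unknown rules, provided the move group has at most exponential order and polynomial diameter, and play can start from both the scrambled and the solved state. All bounds concern queries, not computation time.

## 1 Introduction

Quantum machine learning asks when quantum information processing makes learning easier. In reinforcement learning (RL), an agent gathers its data by acting on an environment, and its efficiency is measured by the amount of interaction it needs. When the environment accepts superpositions of actions, amplitude amplification can improve this efficiency quadratically [2].

Dunjko, Liu, Wu and Taylor [1] showed that the improvement can be exponential. Their main example encodes Simon's problem [3] in a Markov decision process, and they proposed self-play as a setting where the required access is available. They also noted that the example is rigid, and asked how far such improvements extend.

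Two bodies of work bear on this question. First, if the possible oracles form a small set, quantum and classical query complexities are quadratically related, up to the logarithm of its size [4, 5]. This does not apply to Simon's problem, where the arbitrary function values make the set doubly exponential. Second, a hidden subgroup of any known finite group can be found with polynomially many queries [6]. Other algebraic partitions have been treated individually [7, 8], using ideas that extend to any family of well-separated quantum states [9, 10]. These are sufficient conditions. To our knowledge, no matching necessary condition was known for general families of partitions.

We start from an observation in the appendix of [1]: two Simon functions with the same shift differ only by a permutation of their values. The environment therefore consists of a short rule and an arbitrary labelling of the states. This division is familiar in classical RL, where simple latent dynamics are seen through complicated observations, and the lack of a decoder can make learning exponentially hard [11].

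In this work we characterize all deterministic simulators of this form. A single quantity, defined without quantum mechanics, governs the most general quantum agent, an agent that only prepares Simon-type states, and two kinds of assisted classical agent. One of the latter samples transpositions. The other receives a singly exponential list of candidate environments, labels included. Thus, for small classes of rules, quantum access removes the cost of the unknown labels, and any further gain is at most quadratic, up to logarithmic factors.

Section 2 gives the background, and Section 3 introduces the classical comparison agents and the governing quantity. Section 4 contains the results, and Section 5 discusses their limits. Complete proofs are in the appendices.

## 2 Technical background

### 2.1 The setting of reinforcement learning

Let $\mathcal A$ be a finite set of moves, and let $W$ be the set of words over $\mathcal A$ of length at most $H$. A *model* $M$ consists of an equivalence relation $\sim_M$ on $W$ and a function $r_M$ on $W$. Related words have the same length and the same value of $r_M$. If $w\sim_M w'$ and $|w|<H$, then $wa\sim_M w'a$ for every move $a$.

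The equivalence classes are the *states*. The value $r_M(w)$ is the *visible part* of the percept. It contains the reward and any features whose meaning is fixed in advance.

A *labelling* assigns distinct elements of a finite set $L$, with $|L|\ge|W|$, to the states. A model with a labelling is an *environment*, and its percepts are
$$f(w)=\big(\text{label of the state of }w,\ r_M(w)\big).$$

A *task* consists of a class $\mathcal M$ of $m\ge2$ models, a finite set of answers $o$, and a payoff $u(M,o)\in[0,1]$. An agent *attains $p$ with $T$ queries* if it makes at most $T$ queries and has expected payoff at least $p$, for every $L$, every $M\in\mathcal M$ and every labelling. It knows the task and $L$.

The moves may belong to the agent, to an opponent or to chance. As in self-play, the agent chooses all of them during training, and observes all of them afterwards. An answer can therefore be a strategy that reacts to the moves so far. The payoff can be its normalized return, or the indicator that it is near-optimal.

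### 2.2 Quantum access

A *classical agent* queries values $f(w)$. A *quantum agent* has the oracle
$$|w\rangle|y\rangle\mapsto|w\rangle|y\oplus f(w)\rangle .$$
The oraculization procedure of [1, 2] supplies one such query in $O(H)$ interaction steps. Conversely, an episode consists of $H+1$ values of $f$, so queries and episodes agree up to a factor $O(H)$.

We also grant quantum agents a *reset oracle*, which they may query in superposition. On input $(\ell,a)$ it returns $f(wa)$ if $\ell$ labels the state of a word $w$ with $|w|<H$, and $\bot$ otherwise. Access by label is the kind used by quantum walks [12].

Our algorithms need much less. A *one-shot agent* uses a query only as Simon's algorithm does. It chooses a distribution $q$ on $W$, queries $\sum_w\sqrt{q(w)}|w\rangle$, and discards the label. What remains is
$$\rho_M=\sum_{B}|\psi_B\rangle\langle\psi_B|\otimes|r_M(B)\rangle\langle r_M(B)|,\qquad |\psi_B\rangle=\sum_{w\in B}\sqrt{q(w)}\,|w\rangle ,$$
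where $B$ ranges over the states of $M$. The agent may measure many such systems jointly, and may choose $q$ adaptively.

## 3 Comparing environments without their labels

We compare quantum agents with two kinds of assisted classical agent.

A *transposition agent* submits a distribution $q$ and receives $(w,w',r_M(w))$. Here $w$ is drawn from $q$, and $w'$ is drawn from $q$ conditioned on $w'\sim_M w$. We write $P_M$ for the law of this answer. This is the collision-sampling oracle used in cryptography [13].

A *list agent* is a classical agent that first receives a list of at most
$$K=m+|W|$$
environments, with models in $\mathcal M$, one of which is the true environment. It must succeed for every such list. Note that $\log K=O(\log m+H\log|\mathcal A|)$ for $|\mathcal A|\ge2$.

For a distribution $q$ on $W$, define
$$d_q(M,N)=\min_{f,f'}\ \Pr_{w\sim q}[f(w)\ne f'(w)],$$
where $f$ and $f'$ range over labellings of $M$ and $N$. Any two labellings of a model differ by a permutation of $L$. Hence either labelling may be fixed in advance, and $d_q$ is a pseudometric.

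Call states $B$ of $M$ and $C$ of $N$ *compatible* if their visible parts agree. Then $1-d_q(M,N)$ is the largest value of $\sum q(B\cap C)$ over matchings of compatible states.

For a prior $\mu$ on $\mathcal M$, put
$$\operatorname{disp}(\mu)=\max_q\ \mathbb E_{M,N\sim\mu}\,d_q(M,N),\qquad V(\mu)=\max_o\ \mathbb E_{M\sim\mu}\,u(M,o),$$
with $M,N$ independent. The first quantity measures the disagreement that no relabelling can hide. The second is the best payoff available without any queries. The governing quantity is
$$v(\Delta)=\min\{V(\mu):\operatorname{disp}(\mu)\le\Delta\}.$$

For ordinary classical agents we use the *type* of a pair of words,
$$t_M(w,w')=\big(r_M(w),\,r_M(w'),\,\mathbf 1[w\sim_Mw']\big).$$
Let $\operatorname{disp}_{\rm cl}(\mu)=\max_{w,w'}\Pr_{M,N\sim\mu}[t_M(w,w')\ne t_N(w,w')]$, and define $v_{\rm cl}$ from $\operatorname{disp}_{\rm cl}$ in the same way.

These definitions follow the pattern of the splitting parameter in exact learning [14, 4] and of the decision-estimation coefficient [15]. The difference lies in the minimization over labellings.

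## 4 The limits of quantum speed-ups

Throughout, $T\ge1$, $0<\Delta\le1/8$ and $0<\eta<1$. The notation $\tilde O$ hides factors polylogarithmic in $T$, $1/\Delta$, $1/\eta$ and $\log m$.

### 4.1 Quantum agents and transpositions

**Hardness for all quantum agents.** Suppose a prior has small dispersion. A majority vote on each pair of words then defines a consensus model, which need not belong to $\mathcal M$. We show that this one model is close to a typical member of the prior for every $q$. The minimax theorem turns this into a random labelling under which each individual percept almost always equals its consensus value. A hybrid argument shows that few queries cannot tell the two apart (Appendix B).

**Efficiency for one-shot agents.** The link to classical sampling is the identity
$$\operatorname{Tr}\sqrt{\rho_M}\sqrt{\rho_N}=\sum_x\sqrt{P_M(x)P_N(x)} .$$
Both sides are at most $1-d_q(M,N)/4$ (Appendix A). Copies of $\rho_M$ therefore locate $M$ in the pseudometric $d_q$, as transpositions do. The agent keeps weights on the models. When their dispersion is large, it locates the true model and discards some weight. When it is small, a good answer is available without queries (Appendix C).

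Set
$$\Lambda=\begin{cases}\log^2m&\text{for one-shot agents,}\\ \log m&\text{for transposition agents,}\\ \log K&\text{for list agents.}\end{cases}$$

**Theorem 1.** *For every task in the sense of Section 2.1:*

*(i) With $T$ queries, a quantum agent attains at most $v(\Delta)+10T\sqrt\Delta$. A transposition agent or list agent attains at most $v(\Delta)+36T\Delta$.*

*(ii) One-shot, transposition and list agents each attain $v(\Delta)-\eta$ with $\tilde O\big(\Lambda\log m/(\eta\Delta)\big)$ queries.*

Taking $\Delta=\eta/(72T)$ and $\Delta=\eta^2/(400T^2)$ gives the two directions of the equivalence.

**Corollary 1.** *If a transposition agent or list agent attains $p$ with $T$ queries, then a one-shot agent attains $p-\eta$ with $\tilde O(T\log^3m/\eta^2)$ queries.*

*If a quantum agent attains $p$ with $T$ queries, then one-shot, transposition and list agents each attain $p-\eta$ with $\tilde O(T^2\Lambda\log m/\eta^3)$ queries.*

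In particular, when $\log m$ is polynomial, resets and long coherent sequences of queries give no super-polynomial gain over preparing Simon-type states.

### 4.2 Ordinary classical agents

An unassisted classical agent can use arbitrary labels only by testing them for equality. This leads to the following counterpart of Theorem 1.

**Theorem 2.** *For every task:*

*(i) With $T$ queries, a classical agent attains at most $v_{\rm cl}(\Delta)+T^2\Delta$.*

*(ii) A classical agent attains $v_{\rm cl}(\Delta)-\eta$ with $\tilde O(\log m/(\eta\Delta))$ queries.*

Consider a sequence of tasks in which $\log m$ is polynomial in a size parameter. Polynomially many quantum queries attain $p$, up to every inverse-polynomial loss, exactly when the following holds: for each such loss $\eta$, there is an inverse-polynomial $\Delta$ with $v(\Delta)\ge p-\eta$. The same statement holds for classical queries with $v_{\rm cl}$. A super-polynomial speed-up in this sense exists exactly when $v$ passes the test and $v_{\rm cl}$ fails it.

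### 4.3 Exponential speed-ups without a designed promise

**Random mazes.** A *random maze* of width $S$ has two moves, horizon $H=\lceil2\log_2S\rceil$, and $S$ vertices in each layer. Play starts at a fixed vertex. The successor of each vertex under each move is independent and uniform in the next layer. The goal is the endpoint of a uniformly random word of length $H$, and it is the only rewarded state. The payoff is $1$ for a word that reaches the goal and $0$ otherwise.

Two random mazes merge their paths in unrelated ways, so they are far apart in $d_q$. Yet any given pair of words merges in very few mazes.

**Theorem 3.** *Let $\mathcal M$ consist of $\lfloor S^{1/3}\rfloor$ independent random mazes. With probability $1-o(1)$ as $S\to\infty$, a one-shot agent attains $0.99$ with $O(\log S)$ queries, while a classical agent needs $\Omega(S^{1/6})$ queries to attain $1/2$.*

**Reversible puzzles.** The class need not be a prescribed list of rules. A *puzzle* is a finite set on which the moves act as permutations. One move is idle, and an involution of $\mathcal A$ pairs each move with an inverse. The moves generate a transitive permutation group $G$. Two points are marked, one scrambled and one solved.

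The first move of an episode selects the starting point: the idle move selects the scrambled point, and any other move the solved one. A state is a point together with the step number. The visible part is constant.

**Theorem 4.** *Consider all puzzles with $A=|\mathcal A|$ moves in which $|G|\le2^n$ and every element of $G$ is a product of at most $D$ moves. Let $H=AD^2(n+1)+2$. A one-shot agent that knows only $\mathcal A$, $n$ and $D$ finds a shortest solving sequence with probability $0.99$, using $O(A^3n^5D)$ queries. For $A=n+1$ and $D=n$, a classical agent needs $\Omega(2^{n/2})$ queries to find any solving sequence with probability $1/2$.*

The group is unknown and need not be abelian or solvable. The idea of searching over abstract groups of bounded order also appears in [21]. Both theorems are proved in Appendix D.

### 4.4 Practical uses

**Self-play with known encodings.** Suppose percepts have no arbitrary part, so that they can be placed entirely in $r_M$. We then recover the quadratic limit of [4, 5], now for arbitrary payoffs.

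**Corollary 2.** *Suppose $r_M$ takes different values on different states, for every $M\in\mathcal M$. If a quantum agent attains $p$ with $T$ queries, then a classical agent attains $p-\eta$ with $\tilde O(T^2\log^2m/\eta^3)$ queries.*

This covers games whose rules and display both come from a program of polynomial length. For such games, with a payoff determined by that program, quantum self-play cannot give a super-polynomial saving in queries.

**Noisy access.** Faulty oracles destroy Grover's speed-up [24], and [1] raised the concern that noise may also obstruct quantum RL. Our one-shot agents never use a label, so the labelling may be redrawn at every query. They also tolerate dephasing.

**Corollary 3.** *Suppose each one-shot query stays coherent with a known probability $\kappa>0$, and is otherwise measured in the computational basis without notice. Then $v(\Delta)-\eta$ is attained with $\tilde O\big(\log^4m/(\kappa^2\eta\Delta^2)\big)$ queries.*

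When $\log m$ and $1/\kappa$ are polynomial, this noise therefore costs at most a polynomial factor, compared with any noiseless quantum agent.

## 5 Discussion

For the tasks considered here, Simon's example is representative. With a small class of rules, every super-polynomial quantum speed-up is reproduced by sampling transpositions, and every polynomial-query use of transpositions is available to a quantum agent.

Some dependence on $m$ is necessary in both directions. Suppose paths merge only in the last layer, either not at all or along an arbitrary perfect matching. A few transpositions distinguish the two cases, whereas quantum agents need exponentially many queries [25]. Conversely, suppose paths never merge and the final visible part is an arbitrary Simon function. Transpositions then reveal only function values, whereas a quantum agent can uncompute the labels and find the shift. In both examples $m$ is doubly exponential. The Recursive Fourier Sampling environments of [1] also form a very large class, and our equivalence does not explain their speed-up.

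Two questions remain open. We have not treated chance moves that the agent cannot control during training. We also have no efficient implementation of the joint measurements or of the optimization over $\mathcal M$. In full generality the latter would include the non-abelian hidden subgroup problem, but natural subclasses may be tractable.

## Appendix A: Distances between models

Fix $q$, and ignore states of zero $q$-mass. Let
$$e(M,N)=\Pr[t_M(w,w')\ne t_N(w,w')],$$
where $(w,w')$ is drawn from $P_M$. Write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Comparisons of the following kind are known for distances between clusterings [16].

**Lemma 1.** *Let $d=d_q(M,N)$. Then:*

*(a) $e(M,N)\le2d$ and $d\le2e(M,N)+2e(N,M)$.*

*(b) The total variation distance between $P_M$ and $P_N$ is at most $3d$.*

*(c) $\sum_x\sqrt{P_M(x)P_N(x)}=\operatorname{Tr}\sqrt{\rho_M}\sqrt{\rho_N}\le1-d/4$, and $F(\rho_M,\rho_N)\le e^{-d/8}$.*

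*Proof.* For a word $w$, let $B$ and $C$ be its states in $M$ and $N$, and let $\chi$ indicate that they are compatible. Call $w$ *good* if $\chi=1$ and
$$q(B\cap C)>\tfrac12\max\{q(B),q(C)\}.$$
The pairs $(B,C)$ of good words form a matching. Hence $w\sim q$ fails to be good with probability at least $d$.

(a) Under $P_M$, both $w$ and $w'$ have law $q$. If optimal labellings agree at both words, then the types agree. This gives the first inequality. For the second, note that
$$e(M,N)=\mathbb E_{w\sim q}\Big[1-\chi\frac{q(B\cap C)}{q(B)}\Big].$$
When $w$ is not good, either this integrand or that of $e(N,M)$ is at least $1/2$.

(b) Over an optimal matching, $\sum q(B\cap C)=1-d$ and $\sum q(B\cup C)\le1+d$. By Cauchy–Schwarz,
$$\sum_x\min\{P_M(x),P_N(x)\}\ge\sum\frac{q(B\cap C)^2}{q(B\cup C)}\ge\frac{(1-d)^2}{1+d}\ge1-3d .$$

(c) The vectors $|\psi_B\rangle$ are orthogonal, with squared norms $q(B)$. Thus $\sqrt{\rho_M}$ is obtained by dividing the term of $B$ by $\sqrt{q(B)}$. Both sides of the identity equal
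$$\sum_{B,C\text{ compatible}}\frac{q(B\cap C)^2}{\sqrt{q(B)q(C)}}=\mathbb E_{w\sim q}\Big[\chi\frac{q(B\cap C)}{\sqrt{q(B)q(C)}}\Big].$$
The integrand is at most $1$, and at most $1/\sqrt2<3/4$ when $w$ is not good. Finally, Hölder's inequality gives
$$F(\rho,\sigma)\le\|\rho^{1/4}\|_4\,\|\rho^{1/4}\sigma^{1/4}\|_2\,\|\sigma^{1/4}\|_4=(\operatorname{Tr}\sqrt\rho\sqrt\sigma)^{1/2}.\qquad\square$$

## Appendix B: Hardness of learning

### B.1 The consensus model

**Lemma 2.** *Suppose $\operatorname{disp}_{\rm cl}(\mu)\le\beta\le1/4$. Then there is a model $M_0$ such that $\Pr_{M\sim\mu}[t_M(w,w')\ne t_{M_0}(w,w')]\le\beta$ for every pair $w,w'$.*

*Proof.* Any probability vector satisfies $\max_ip_i\ge\sum_ip_i^2$. Hence each pair has a type of probability at least $1-\beta$, which we call its consensus type. Since $3\beta<1$, any three pairs take their consensus types simultaneously in some member of $\mathcal M$.

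Define $r_{M_0}(w)$ from the pair $(w,w)$, and define $\sim_{M_0}$ from the last entries of the consensus types. Each axiom of a model involves at most three pairs. So does the requirement that the first two entries of a consensus type agree with $r_{M_0}$. All these conditions therefore hold. $\square$

**Lemma 3.** *Suppose $\operatorname{disp}(\mu)\le\Delta\le1/8$. Then there is a model $M_0$ with the following properties.*

*(a) $\mathbb E_{M\sim\mu}\,d_q(M,M_0)\le12\Delta$ for every $q$.*

*(b) For every labelling $f_0$ of $M_0$, there is a distribution $\nu$ on at most $K$ environments $(M,f)$ such that $M$ has law $\mu$ and $\Pr_\nu[f(w)\ne f_0(w)]\le12\Delta$ for every $w$.*

*Proof.* If $t_M(w,w')\ne t_N(w,w')$, then $d_q(M,N)\ge1/2$ for $q$ uniform on $\{w,w'\}$. Thus $\operatorname{disp}_{\rm cl}(\mu)\le2\Delta$. Let $M_0$ be given by Lemma 2 with $\beta=2\Delta$.

(a) Fix $q$. The pair in the definition of $e(M_0,M)$ is drawn independently of $M$, so $\mathbb E_M\,e(M_0,M)\le2\Delta$.

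For the other direction, every model $M$ and every pair satisfy
$$\mathbf 1[t_M\ne t_{M_0}]\le\Pr_{N\sim\mu}[t_M\ne t_N]+2\Delta .$$
Average over pairs from $P_M$, and then over $M$. Lemma 1(a) gives
$$\mathbb E_M\,e(M,M_0)\le\mathbb E_{M,N}\,e(M,N)+2\Delta\le4\Delta .$$
The second inequality of Lemma 1(a) now gives $\mathbb E_M\,d_q(M,M_0)\le12\Delta$.

(b) Consider the finite zero-sum game in which one player chooses $w$ and the other chooses a labelling $f_M$ for each model. The second player pays $\Pr_{M\sim\mu}[f_M(w)\ne f_0(w)]$. By (a), every mixed strategy of the first player has a response costing at most $12\Delta$. The minimax theorem yields a distribution $\nu$ with the stated marginal and error bounds.

These properties depend only on the mean of the vector with entries $\mathbf 1[M=N]$, for $N\in\mathcal M$, and $\mathbf 1[f(w)\ne f_0(w)]$, for $w\in W$. Such vectors lie in an affine space of dimension $K-1$. Carathéodory's theorem reduces the support to $K$ points. $\square$

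### B.2 Proofs of Theorems 1(i) and 2(i)

For Theorem 1, choose $\mu$ attaining $v(\Delta)$ and apply Lemma 3. In each case we compare the real run, for $M\sim\mu$, with a reference run on $M_0$ that is stopped after $T$ queries. The reference run is independent of $M$, so its average payoff is at most $V(\mu)$.

**Transposition agents.** Couple the two runs query by query. By Lemmas 1(b) and 3(a), each query of the reference run causes a divergence with probability at most $36\Delta$.

**List agents.** Supply the support of $\nu$ as the list, and draw the environment from $\nu$. Each query of the reference run has a different real answer with probability at most $12\Delta$.

**Quantum agents.** Take $|L|\ge|W|(1+1/\Delta)$. Draw $(M,f)$ from $\nu$, and then uniformly permute the labels that $f_0$ does not use. This preserves the events $f(w)=f_0(w)$.

Consider a reset input $(\ell,a)$. If $f_0$ assigns $\ell$ to a word $w$, the two reset oracles agree whenever $f$ and $f_0$ agree at $w$ and, if $|w|<H$, at $wa$. If $f_0$ does not use $\ell$, they can differ only if $f$ uses it. This has probability at most $|W|/(|L|-|W|)\le\Delta$. Every input to either oracle therefore has its reference answer except with probability $24\Delta$.

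Defer all measurements. Let $\alpha_i$ be the squared amplitude that query $i$ of the reference run places on inputs where the oracles differ. The hybrid argument [17] bounds the Euclidean distance between the final states by $2\sum_i\sqrt{\alpha_i}$. Since $\mathbb E\,\alpha_i\le24\Delta$, this distance has expectation at most $2T\sqrt{24\Delta}\le10T\sqrt\Delta$. The distance also bounds the difference in payoff. This proves Theorem 1(i). $\square$

**Classical agents.** Choose $\mu$ attaining $v_{\rm cl}(\Delta)$, and apply Lemma 2 with $\beta=\Delta$. Use a uniformly random labelling, sampled as the queries arrive. An answer is then determined by the types of the pairs of queried words, together with a fresh label whenever a new state appears. The reference run involves at most $T^2$ pairs. Each has a different type in $M$ with probability at most $\Delta$. This proves Theorem 2(i). $\square$

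## Appendix C: Efficient learning

### C.1 Locating the true model

A *decoder* for a pseudometric $d$, with radius $\varepsilon$ and error $\delta$, outputs some $N\in\mathcal M$. For every true model $M$, it must satisfy $d(M,N)\le\varepsilon$ with probability at least $1-\delta$.

**Lemma 4.** *For every $q$, every $\varepsilon\in(0,1]$ and every $\delta\in(0,1/4]$, one-shot, transposition and list agents have decoders for $d_q$ that use $O(\Lambda\varepsilon^{-1}\log(1/\delta))$ queries.*

The quantum case is an instance of approximate state discrimination [10]. We prove it by combining region growing [19] with the minimax argument of [9].

*Proof.* A list agent queries $\lceil\varepsilon^{-1}\ln(K/\delta)\rceil$ words drawn from $q$, and returns the model of any consistent entry. An entry that differs from the truth on $q$-mass greater than $\varepsilon$ survives with probability at most $\delta/K$.

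A transposition agent returns a maximum-likelihood model from $t=\lceil4\varepsilon^{-1}\ln(m/\delta)\rceil$ samples. Apply Markov's inequality to the square root of the likelihood ratio. By Lemma 1(c), a model farther than $\varepsilon$ is at least as likely as the truth with probability at most $e^{-t\varepsilon/4}\le\delta/m$.

For a one-shot agent, first fix a prior $\mu$. Put $k=\lceil9\ln m\rceil$ and $s=\varepsilon/(3k)$. We construct well-separated subsets of $\mathcal M$, called *cores*.

Start with $U=\mathcal M$. While $\mu(U)>0$, choose a heaviest $N\in U$ and let
$$U_j=\{M\in U:d_q(M,N)\le js\}.$$
We have $\mu(U_0)\ge\mu(U)/m$ and $(9/8)^k\ge m$. Hence some $j<k$ satisfies $\mu(U_{j+1})\le\frac98\mu(U_j)$. Declare $U_j$ a core with centre $N$, and remove $U_{j+1}$ from $U$. The resulting cores have radius at most $\varepsilon/3$, mutual distance greater than $s$, and total mass at least $8/9$.

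Let $Z_i=\sum_{M\in\text{core }i}\mu(M)\rho_M^{\otimes t}$. The Barnum–Knill theorem [18] provides a measurement $\{E_j\}$ with
$$\sum_{i\ne j}\operatorname{Tr}Z_iE_j\le\sum_{i\ne j}\|\sqrt{Z_i}\sqrt{Z_j}\|_1 .$$
Write $Z_i=X_iX_i^\dagger$, where $X_i$ is the row of blocks $(\mu(M)\rho_M^{\otimes t})^{1/2}$. Then $\|\sqrt{Z_i}\sqrt{Z_j}\|_1=\|X_i^\dagger X_j\|_1$, which is at most the sum of the trace norms of its blocks. By Lemma 1(c), the error is at most
$$\sum_{M,N}\sqrt{\mu(M)\mu(N)}\;e^{-ts/8}\le me^{-ts/8}.$$
For $t=\lceil8s^{-1}\ln(18m)\rceil$ this is at most $1/18$. The centre of the reported core is therefore within $\varepsilon/3$ of the truth, except with probability $1/9+1/18=1/6$ under $\mu$.

The measurements with outcomes in $\mathcal M$ form a compact convex set, and the failure probability is bilinear in the measurement and the prior. By the minimax theorem, one measurement has failure probability at most $1/6$ for every $M$.

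Repeat it $O(\log(1/\delta))$ times. With probability at least $1-\delta$, a strict majority of the outputs lie within $\varepsilon/3$ of $M$. Return an output that lies within $2\varepsilon/3$ of a strict majority. Such an output exists, and any such output is within $\varepsilon$ of $M$. $\square$

### C.2 From decoders to payoffs

The next lemma interleaves elimination with multiplicative weights [20].

**Lemma 5.** *Let $\mathcal D$ be a family of pseudometrics on $\mathcal M$ with values in $[0,1]$. Suppose each has a decoder using at most $\lambda\varepsilon^{-1}\log(1/\delta)$ queries, for all $\varepsilon\in[\Delta/8,1]$ and $\delta\le1/4$. Suppose also that $V(\mu)\ge p$ whenever $\mathbb E_{M,N\sim\mu}\,d(M,N)\le\Delta$ for all $d\in\mathcal D$. Then $p-\eta$ is attained with $\tilde O(\lambda\log m/(\eta\Delta))$ queries.*

*Proof.* Put
$$\theta=\eta/4,\qquad R=\lceil\theta^{-2}\ln m\rceil,\qquad J=\lceil\log_2(2/\Delta)\rceil,\qquad \Gamma=2\ln m+4\theta R .$$
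Use decoders with error $\delta=\theta/(\Gamma J/\Delta+1)$. Start with weight $1$ on every model. In each round, let $\mu$ be the normalized weights, and take one of two steps.

*Recording step.* If $\mathbb E\,d(M,N)\le\Delta$ for all $d\in\mathcal D$, record an answer $o$ with $\mathbb E_\mu u(M,o)\ge p$. Multiply the weight of each $M$ by $1-\theta u(M,o)$.

*Decoding step.* Otherwise choose $d$ with $\mathbb E\,d(M,N)>\Delta$. Pointwise,
$$d\le2^{-J}+\sum_{j=1}^J2^{-j}\,\mathbf 1[d>2^{-j}].$$
Hence some $j$ satisfies $2^{-j}g\ge\Delta/(2J)$, where $g=\Pr_{M,N\sim\mu}[d(M,N)>2^{-j}]$. Run the decoder with radius $\varepsilon=2^{-j-1}\ge\Delta/8$. Set to zero the weight of every model farther than $\varepsilon$ from its output.

After $R$ recording steps, output a uniformly random recorded answer.

*Number of queries.* The survivors of a decoding step are pairwise within $2^{-j}$. Their $\mu$-mass $x$ therefore satisfies $x^2\le1-g$, and the total weight is multiplied by at most $e^{-g/2}$. The step costs at most $(4J\lambda/\Delta)\,g\log(1/\delta)$ queries. Also $g\ge\Delta/J$.

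As long as all decoders have succeeded, the true model has weight at least $(1-\theta)^R\ge e^{-2\theta R}$. The values of $g$ in those steps thus sum to at most $\Gamma$. A first failure can occur only within the first $\Gamma J/\Delta+1$ calls, so it has probability at most $\theta$.

Stop with an arbitrary answer if all weights vanish, or if a step would take the total above $(4J\lambda/\Delta)(\Gamma+1)\log(1/\delta)$ queries. Neither happens unless a decoder fails. Since $\Gamma=O(\log m/\eta)$, this budget has the claimed size.

*Payoff.* Suppose no decoder fails, and let $u_1,\dots,u_R$ be the true payoffs of the recorded answers. Each recording step multiplies the total weight by at most $e^{-\theta p}$. Comparing the total weight with the true model's weight gives
$$me^{-\theta pR}\ge\prod_i(1-\theta u_i)\ge\exp\Big(-(\theta+\theta^2)\sum_iu_i\Big).$$
Thus $R^{-1}\sum_iu_i\ge(p-\theta)/(1+\theta)\ge p-2\theta$. Allowing for decoder failure, the expected payoff is at least $p-3\theta$. $\square$

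### C.3 Remaining proofs

**Theorem 1(ii).** Apply Lemma 5 to the family $\{d_q\}$, with the decoders of Lemma 4. $\square$

**Theorem 2(ii).** Apply Lemma 5 to the pseudometrics $\mathbf 1[t_M(w,w')\ne t_N(w,w')]$. Two queries reveal the true type, and any model of that type is at distance zero. $\square$

**Corollary 2.** Pairing states with equal visible parts is now a matching, so $d_q(M,N)\le\Pr_q[r_M\ne r_N]$. A classical agent can therefore run the list decoder on the $m$ functions $r_M$. Apply Lemma 5 with $\lambda=O(\log m)$, and Theorem 1(i) with $\Delta=\eta^2/(400T^2)$. $\square$

**Corollary 3.** The noisy state is $\tilde\rho_M=\kappa\rho_M+(1-\kappa)\operatorname{diag}\rho_M$. Let $X=\rho_M-\rho_N$ and $\tilde X=\tilde\rho_M-\tilde\rho_N$. Then $\kappa X=\tilde X-(1-\kappa)\operatorname{diag}\tilde X$, so $\|\tilde X\|_1\ge\kappa\|X\|_1/2$.

Write $d=d_q(M,N)$, and use the Fuchs–van de Graaf inequalities $1-F\le\frac12\|\rho-\sigma\|_1\le\sqrt{1-F^2}$. By Lemma 1(c), $\frac12\|X\|_1\ge d/9$. Hence
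$$F(\tilde\rho_M,\tilde\rho_N)\le e^{-\kappa^2d^2/648}.$$
The proof of Lemma 4 now works with $t=O(\log m/(\kappa s)^2)$. For $\varepsilon\ge\Delta/8$, this gives $\lambda=O(\log^3m/(\kappa^2\Delta))$ in Lemma 5. $\square$

## Appendix D: Exponential speed-ups

### D.1 Proof of Theorem 3

Fix two distinct words of equal length. If they reach the same vertex, then at some step two different vertex–move pairs had the same successor. Each step does this with probability at most $1/S$. The words therefore merge with probability at most $H/S$. It follows that a fixed word reaches the goal with probability at most $2^{-H}+H/S\le(H+1)/S$.

**Efficiency for quantum agents.** Let $q$ be uniform on words of length $H$, and let $M,N$ be independent mazes. A matching contains at most $S$ pairs of final states, so
$$(1-d_q(M,N))^2\le S\sum_{B,C}q(B\cap C)^2 .$$
The sum is the probability that two independent words are equivalent in both mazes. Its expectation is at most $2^{-H}+(H/S)^2\le(H^2+1)/S^2$. By Markov's inequality, $\Pr[d_q(M,N)<1/2]\le4(H^2+1)/S$.

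A union bound shows that, with probability $1-o(1)$, all pairs in $\mathcal M$ have distance at least $1/2$. By Lemma 1(c), their fidelities are at most $e^{-1/16}$. Any $m$ states with pairwise fidelities bounded by a constant below $1$ can be identified, with worst-case error $0.01$, from $O(\log m)$ copies [9]. The agent identifies the maze and outputs a word that reaches its goal.

**Hardness for classical agents.** Call a maze *exceptional* for $(w,w')$ if its type differs from $(0,0,\mathbf 1[w=w'])$. This has probability at most $3(H+1)/S$. There are at most $16S^4$ pairs of words. The probability that some pair has seven exceptional mazes is therefore at most
$$16S^4\big(3(H+1)S^{-2/3}\big)^7=o(1).$$
Otherwise the uniform prior satisfies $\operatorname{disp}_{\rm cl}\le12/m$ and $V\le6/m$. By Theorem 2(i), a classical agent attains at most $(6+12T^2)/m$. $\square$

### D.2 Proof of Theorem 4

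We use three facts about groups.

**Counting.** Up to isomorphism, there are at most $k^{O(A\log k)}$ groups of order $k$ with $A$ generators [22]. A puzzle is specified by such a group, the images of the moves, the stabilizer of the scrambled point, and the solved point. A subgroup of $G$ has a generating set of size at most $n$. Hence $\log m=O(An^2)$.

**Mixing.** The random walk on $G$ that applies a uniform move has second eigenvalue at most $1-1/(AD^2)$ [23]. Because of the idle move, its least eigenvalue is at least $-1+2/A$. After $AD^2(n+1)$ or more steps, each probability is therefore within $e^{-n-1}\le1/(2|G|)$ of $1/|G|$. The walk is then within a factor of two of uniform, both on $G$ and on the points.

**Moved points.** Every non-identity element of $G$ moves at least a $1/n$ fraction of the points. To see this, choose points greedily until their pointwise stabilizer is trivial. Each choice at least halves the stabilizer, so at most $n$ points are chosen. Every translate of this set contains a point moved by the given element. Averaging over translates proves the claim.

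Let $q$ choose one of the two starting points uniformly, using a fixed move for each, followed by a uniform word of length $H-1$.

**Lemma 6.** *If $d_q(M,N)\le\varepsilon:=1/(140nDA)$, then the puzzles $M$ and $N$ have the same solving sequences.*

*Proof.* Let $x_0,x_1$ be the scrambled and solved points of $M$, and $y_0,y_1$ those of $N$. Extend an optimal matching to a map $\varphi$ from the points of $M$ to those of $N$. For a uniform word $w$ of length $H-1$ and each $b\in\{0,1\}$,
$$\Pr[\varphi(x_bw)\ne y_bw]\le2\varepsilon.\tag{1}$$

Let $x$ and $y$ be the points reached from $x_0$ and $y_0$ by the same uniform word of length $H-2$. Conditioning (1) on the last move gives $\Pr[\varphi(xa)\ne ya]\le2A\varepsilon$ for every $a$. The idle move gives $\Pr[\varphi(x)\ne y]\le2A\varepsilon$. Thus $\Pr[\varphi(xa)\ne\varphi(x)a]\le4A\varepsilon$. By mixing, the points $z$ with $\varphi(za)\ne\varphi(z)a$ have density at most $8A\varepsilon$.

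Moves are permutations. So for a word $s$ of length at most $D+1$, the points with $\varphi(zs)\ne\varphi(z)s$ have density at most $8(D+1)A\varepsilon$. If two such words $s,s'$ are equal in $G_M$, then
$$\Pr[ys\ne ys']\le2A\varepsilon+32(D+1)A\varepsilon\le66DA\varepsilon<\frac1{2n}.$$
If they differed in $G_N$, mixing and the bound on moved points would make this probability at least $1/(2n)$. They are therefore equal in $G_N$.

Choose a word $s_\gamma$ of length at most $D$ for each $\gamma\in G_M$, with the empty word for the identity. We have shown that $s_\gamma a$ and $s_{\gamma a}$ are equal in $G_N$. By induction on length, the action of any word in $N$ depends only on its value in $G_M$. Thus $G_M$ acts on the points of $N$.

By (1) and mixing, a uniform $\gamma\in G_M$ satisfies $\Pr[\varphi(x_b\gamma)\ne y_b\gamma]\le4\varepsilon$ for each $b$. Suppose $x_0s=x_1$. Since $s\gamma$ is also uniform and $8\varepsilon<1$, some $\gamma$ satisfies
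$$y_0s\gamma=\varphi(x_0s\gamma)=\varphi(x_1\gamma)=y_1\gamma .$$
Hence $y_0s=y_1$. Exchanging $M$ and $N$ completes the proof. $\square$

The quantum agent runs the decoder of Lemma 4 with radius $\varepsilon$ and error $0.01$. It returns a shortest solution of the decoded puzzle. This takes $O(\log^2m/\varepsilon)=O(A^3n^5D)$ queries.

For the classical bound, take the points to be $\mathbb Z_2^n$, with the idle move and the $n$ bit flips. Let the solved point be $0$, and let the scrambled point be uniform. The type of any pair of words is the same for all but at most one scrambled point, so $\operatorname{disp}_{\rm cl}\le2^{1-n}$. Each sequence solves one instance, so $V=2^{-n}$. By Theorem 2(i), the success probability is at most $(1+2T^2)2^{-n}$ for $n\ge4$. $\square$
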